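# An optimal approximation guarantee for metric fault tolerant facility location with equal connectivity requirements r ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric facility location problem in which each demand point must be served by $r$ distinct open facilities. Let $\gamma_0=1.27846\ldots$ be the root of $\gamma=1+e^{-\gamma}$. For $r\ge3$ and every $\varepsilon>0$ we give a deterministic $(\gamma_0+\varepsilon)$-approximation algorithm. Unless $P=NP$, no guarantee below $\gamma_0$ is possible for any fixed $r\ge 3$. For $r=2$ we obtain the guarantee 1.363 and show that 1.327 is NP-hard to achieve. The best guarantee previously published for these cases is 1.52, and both new guarantees lie below the approximation threshold $1.463\ldots$ of the case $r=1$.

Key words: Approximation algorithms, Facility location, Fault tolerance, Dependent rounding

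## 1 Introduction

In the uncapacitated facility location problem (UFLP) one pays for opening facilities, and each demand point pays its distance to the nearest open one. If facilities can fail, one connection per demand point is not enough. The fault tolerant facility location problem (FTFL) therefore connects each demand point $j$ to $r_j$ distinct open facilities and charges the sum of these distances. All distances in this paper are metric. A $\rho$-approximation algorithm runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum.

The approximability of the UFLP is now settled. Guha and Khuller [12] proved a lower bound of $1.463\ldots$, and for many years the best upper bound was Li's 1.488 [16]. A recent rounding theorem of OpenAI [18] implies that the lower bound can be approached arbitrarily closely. Hajiaghayi, Mahdian and Mirrokni [14] attain it exactly.

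For the FTFL with arbitrary requirements, the logarithmic guarantee of Jain and Vazirani [15] was reduced to a constant by Guha, Meyerson and Munagala [13], to 2.076 by Swamy and Shmoys [22], and to 1.725 by Byrka, Srinivasan and Swamy [8]. When all requirements equal $r$, Mahdian et al. [17] obtained 1.861, Bumb and Kern [6] gave the guarantee 1.85, and Swamy and Shmoys [22] obtained 1.52. To our knowledge this is the best published bound for $r\ge2$. Rybicki and Byrka [20] proved a lower bound of 1.278 for every $r\ge 2$, assuming $NP\not\subseteq DTIME(n^{O(\log\log n)})$. They showed that the placement variant, in which a site may hold many facilities, becomes easier as $r$ grows, and they asked whether the FTFL does too.

We answer this question for equal requirements. For every $r\ge3$ the approximation threshold is $\gamma_0=1.27846\ldots$, the root of $\gamma=1+e^{-\gamma}$, so the bound of [20] is tight. For $r=2$ the threshold lies between 1.327 and 1.363. The lower bounds assume $P\neq NP$, and the upper bounds hold relative to the standard linear relaxation.

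Scaling a fractional solution and clustering it are standard steps [7, 8, 9], and Poisson estimates for multiple connections appear in [20]. Our sampling step is a variant of pivotal sampling, also known as dependent rounding [10, 21], and we analyze it by the stable polynomial method of [4, 5]. The new ingredient is a clustering rule in which the facilities that are certain to open collect the fractional mass around them. Roughly speaking, the rule ensures that a ball around a demand point rarely contains more than $r$ open facilities, unless a moderately larger ball always contains at least $r$.

## 2 The problem and its linear relaxation

We are given facilities $F$ with opening costs $f_i\ge0$, a nonempty set $D$ of demand points, a metric $d$ on $F\cup D$, and an integer $r$ with $2\le r\le|F|$. Different points may be at distance zero. The cost of $S\subseteq F$, $|S|\ge r$, is $\sum_{i\in S}f_i$ plus the sum, over $j\in D$, of the distances from $j$ to its $r$ nearest members of $S$. The relaxation is

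$$
(\mathbf P)\qquad \min\Big\{\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij}\ :\ \sum_i x_{ij}\ge r\ \ (j\in D),\quad 0\le x_{ij}\le y_i\le1\Big\}.
$$

Let $(x,y)$ be an optimal solution, with value $C_{LP}$, and put $C_j=\sum_i d(i,j)x_{ij}$.

Fix a rational $\gamma>1$ and put $g=\gamma-1$. Facilities with $y_i=0$ are discarded. A remaining facility is *large* if $\gamma y_i\ge1$. Otherwise it is *small* and has *mass* $\gamma y_i$.

A *Bernoulli sum* is a sum of independent 0/1 variables. We write $\mathrm{Po}(\lambda)$ for a Poisson variable with mean $\lambda$. We use the standard fact that a Bernoulli sum $X$ with mean $\lambda$ satisfies

$$\mathbb E\,\phi(X)\le\mathbb E\,\phi(\mathrm{Po}(\lambda))\quad\text{for every convex }\phi. \tag{1}$$

For integers $w,\ell\ge1$ define

$$\Phi_w(\lambda)=\mathbb E\,(w-\mathrm{Po}(\lambda))_+,\qquad o_\ell=\mathbb E\,(\mathrm{Po}(1)-\ell)_+ .$$

The function $\Phi_w$ is convex, decreasing and 1-Lipschitz. The numbers $o_\ell$ decrease, with $o_1=1/e<0.368$, $o_2=3/e-1<0.104$ and $o_3=5.5/e-2<0.024$.

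## 3 The rounding algorithm

The algorithm opens all large facilities. It then distributes the mass of the small facilities over containers and opens at most one facility from each container. We first introduce the terminology.

Put $k=\max\{1,r-2\}$ and number the large facilities arbitrarily. A small facility $i$ is *eligible* for a large facility $u$ at time $\theta$ if

- $d(i,u)\le\theta$, and
- at least $k$ large facilities numbered $u$ or higher are within distance $\theta$ of $i$.

If $r\ge3$ and there are at least $r-1$ large facilities, we form *pairs*. Let $K_j$ consist of the $r-1$ large facilities nearest to $j$. Go through the sets $K_j$ by nondecreasing diameter. If neither of the two lowest-numbered members of $K_j$ is paired yet, make them a pair. This pair is *generated by* $K_j$, and its *linking time* is $\frac32\operatorname{diam}K_j$.

Initially all mass is in a *pool*. Containers have capacity 1. To *move* a facility into a container is to transfer as much of its pool mass as fits. The transferred mass is a *piece*. A container *meets* a set if it has a piece of a facility in that set, and it *lies in* the set if all its pieces come from there. Its diameter is that of its set of facilities.

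There are two kinds of containers, *clusters* and *bins*. Each large facility always owns exactly one *current* bin, which is initially empty and *active*. Time $\theta$ increases from 0. At each time the following rules are applied, in any order, until none applies.

> **(R1)** If the pool mass within distance $\theta/2$ of some demand point is at least 1, create a cluster and move these facilities into it, one at a time, until it is full.
>
> **(R2)** If the current bin of $u$ is active and a facility with pool mass is eligible for $u$, move that facility into the bin. An unlinked bin that becomes full stops being active and is *resting*.
>
> **(R3)** If a resting bin has diameter at most $\theta$, *release* it and give its owner a new, empty, active current bin.
>
> **(R4)** Once for each pair, at its linking time, check whether both current bins are active. If so, *link* them. From then on they share a single capacity of 1. As soon as their joint mass is at least 1, which may be immediately, both are *closed*. They remain current but are never active again.

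The state "at time $\theta$" is the state after the rules have been applied at that time. When no rule will ever apply again, the pool mass left at each facility becomes a container of its own.

Two linked bins form one *group*, and every other container is a group by itself. A group is *complete* if a move filled its capacity. The facility of that move is its *last* facility. An incomplete group either has mass less than 1, or is a *double group*, meaning two bins that were closed at the moment of linking.

Only a move that completes a group can leave pool mass at the moved facility. So every piece of a facility, except possibly its final piece, completes a group.

We now select pieces, using fresh randomness for each group. The incomplete groups are treated first, and then the complete groups in reverse order of completion.

- A group of mass less than 1 selects at most one piece, each with probability equal to its mass.
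- A double group has bins of masses $p,p'<1$ with $p+p'\ge1$. It uses only the first bin with probability $1-p'$, only the second with probability $1-p$, and both otherwise. A used bin selects one piece with probability proportional to mass.
- In a complete group, let the last facility $a$ have a piece of mass $p$, and let its later pieces have total mass $p'$. Note that $p+p'<1$. If no piece of $a$ has been selected yet, the group selects $a$ with probability $\lambda=p/(1-p')$. Whenever it does not select $a$, it selects one of its other pieces with probability proportional to mass.

The solution $S$ consists of the large facilities and the facilities of the selected pieces.

**Lemma 1.**

*(i) Each piece is selected with probability equal to its mass, and no facility is selected twice. Hence $\Pr[i\in S]\le\gamma y_i$.*

*(ii) Every container, and every group other than a double group, selects at most one piece. Every group of mass at least 1 selects at least one.*

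*(iii) For any set $A$ of small facilities, $|S\cap A|$ is a Bernoulli sum. So is, for any $\theta$, the number of selected pieces of $A$ that were still in the pool at time $\theta$.*

**Proof.** Part (ii) is immediate, and the incomplete groups clearly select with the right probabilities. When a complete group is treated, its last facility $a$ has already been selected with probability $p'$, by induction. The group therefore selects $a$ with probability $p$, and each other piece with probability equal to its mass. These other pieces, like all pieces of incomplete groups, are final pieces. Their facilities occur in no group treated before. This proves (i).

For (iii), let $G(\xi)=\mathbb E\prod_i\xi_i$, where the product runs over the facilities selected so far. We claim that $G\ne0$ whenever all variables lie in the open upper half-plane $H$.

A nonempty group of mass less than 1 multiplies $G$ by an affine form with values in $H$. A double group multiplies it by
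$$(p+p'-1)LL'+(1-p')L+(1-p)L',$$
where $L,L'$ are convex combinations of variables. This factor is nonzero, since dividing it by $LL'$ gives a number with negative imaginary part.

For a complete group write $G=G_0+\xi_aG_1$, with $G_0,G_1$ free of $\xi_a$. Let $L$ be the mass-weighted average of the variables of its other pieces. The new polynomial is
$$
G_0\big(\lambda\xi_a+(1-\lambda)L\big)+\xi_aG_1L=\big(\lambda\xi_a+(1-\lambda)L\big)(G_0+\eta G_1),
\qquad \eta=\Big(\frac\lambda L+\frac{1-\lambda}{\xi_a}\Big)^{-1}.
$$
Since $\eta\in H$, both factors are nonzero. This proves the claim.

Set $\xi_i=\zeta$ for $i\in A$ and let the other variables tend to 1. By Hurwitz's theorem the resulting probability generating function has no zero in $H$. Its coefficients are nonnegative, so its zeros are real and nonpositive, and it factors into generating functions of 0/1 variables. This holds at every stage of the selection. The final stage gives the first assertion.

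For the second assertion, keep only the facilities of $A$ that have pool mass at time $\theta$. Their pieces placed by time $\theta$ are exactly their pieces in groups completed by time $\theta$. Now use the stage just before those groups are treated. ∎

**Lemma 2.** *The set $S$ always has at least $r$ elements.*

**Proof.** Suppose there are $b<r$ large facilities. The total mass is then at least $r-b$.

If $b<k$, no facility is ever eligible and (R1) leaves less than one unit in the pool. If $b=k$, there are no pairs and only the lowest-numbered large facility receives mass. In that case the pool is eventually emptied, and at most one nonempty container is not full. In both cases there are at least $r-b$ full containers.

The remaining case is $b=k+1=r-1$. Only the two lowest-numbered large facilities receive mass, and they are a pair. If no group reached mass 1, their bins would be linked, stay active and absorb all the mass, which is impossible. So some piece is selected. ∎

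**Running time**

The rules need to be checked at only polynomially many times, namely the distances, the doubled distances and the linking times. Each move exhausts a facility or completes a group, so there are at most $2|F|$ moves.

The selection can be derandomized. Define the parent of a complete group as the group holding the next piece of its last facility, if there is one. This gives a forest in which parents are treated before children. The choice of a group depends on the past through one bit, which says whether its last facility is already selected. That bit is determined by the bit and the choice of the parent.

For any $A$, the distribution of $|S\cap A|$ given the choices made so far can therefore be computed by convolutions from the leaves upwards. The connection cost of $j$ is $\int_0^\infty(r-|\{i\in S:d(i,j)\le t\}|)_+\,dt$, so all conditional expected costs are computable in polynomial time. The method of conditional expectations yields a solution whose cost is at most the expected cost of $S$.

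## 4 The performance guarantee for r ≥ 3

The notation of this section and Lemmas 3 and 4 apply to all $r\ge2$. Fix a demand point $j$. Let $B_t$ be the set of facilities within distance $t$ of $j$, and put $N_t=|S\cap B_t|$. Define

- $q(t)$ as $r$ minus the number of large facilities in $B_t$;
- $\mu(t)$ as the total mass of the small facilities in $B_t$;
- $w(t)$ as $r$ minus the least value that $N_t$ takes with positive probability;
- the *overflow* $\omega(t)=\mathbb E(N_t-r)_+$.

Let $T$ be the least $t$ for which $N_t\ge r$ always holds. It is finite by Lemma 2, and $1\le w(t)\le q(t)$ for $t<T$.

The expected connection cost of $j$ is $\int_0^T\mathbb E(r-N_t)_+\,dt$. On the other hand,
$$\gamma C_j\ge\gamma\int_0^\infty\Big(r-\sum_{i\in B_t}y_i\Big)_+dt\ge\int_0^T(\gamma q(t)-\mu(t))_+\,dt .$$
Put
$$\Delta(t)=\mathbb E(r-N_t)_+-(\gamma q(t)-\mu(t))_+,\qquad I=\int_0^T\Delta(t)\,dt .$$
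Our goal is to prove $I\le0$, which bounds the expected connection cost by $\gamma C_j$.

**Lemma 3.** *For $t<T$,*
$$\Delta(t)\le\omega(t)-g\,q(t), \tag{2}$$
$$\Delta(t)\le\Phi_{w(t)}\big(w(t)+g\,q(t)\big). \tag{3}$$

**Proof.** The identity $\mathbb E(r-N_t)_+=q-\mu+\omega$ gives (2). By Lemma 1, $N_t-(r-w)$ is a Bernoulli sum, obtained by dropping the summands that always equal 1. Its mean is $\lambda=\mu-q+w$. By (1),
$$\Delta\le\Phi_w(\lambda)-(w+gq-\lambda)_+ .$$
This gives (3) because $\Phi_w$ is decreasing and 1-Lipschitz. ∎

Let $\alpha$ be the distance from $j$ to its $k$-th nearest large facility, or $\infty$ if there is none. When $\alpha<\infty$, let $u_0$ be the lowest-numbered of the $k$ nearest. The following facts hold at any time $\theta$.

- **(F1)** A cluster or released bin that meets $B_t$ is full and lies in $B_{t+\theta}$.
- **(F2)** Every bin of $u$ lies within distance $\theta$ of $u$. If it meets $B_t$, then $B_{t+\theta}$ contains at least $k$ large facilities numbered $u$ or higher, including $u$.
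- **(F3)** If $\theta\ge t+\alpha$ and the current bin of $u_0$ is active, then $B_t$ has no pool mass.
- **(F4)** If $\theta\ge2t$ and at most $n<q(t)$ containers meet $B_t$, then $\omega(t)\le o_{q(t)-n}$.

The first three follow from the rules and the triangle inequality. For (F4), rule (R1) leaves pool mass less than 1 in $B_t$. By Lemma 1, $N_t\le r-q(t)+n+Z$, where $Z$ is a Bernoulli sum with mean less than 1. Now apply (1).

**Lemma 4.** *If $t<\alpha$ and $3t<T$, then $\omega(t)\le o_{w(3t)}$.*

**Proof.** The ball $B_t$ contains $b\le k-1$ large facilities. Suppose that at time $2t$ it is met by $n_1$ clusters and released bins, and by $n_2$ current bins.

If $n_2\ge1$, the owners of these current bins are in $B_{3t}$. Applying (F2) to the highest-numbered owner shows that $B_{3t}$ has at least $k+n_2-1\ge b+n_2$ large facilities. The bound $b+n_2$ also holds when $n_2=0$.

By (F1), $N_{3t}\ge b+n_1+n_2$ always. Hence $q(t)-n_1-n_2\ge w(3t)\ge1$, and (F4) applies. ∎

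Let $s$ be the least $t$ with $\omega(t)>0$. If no such $t$ is smaller than $T$, then (2) gives $I\le0$. From now on we assume $s<T$, and we put
$$\theta_0=s+\alpha,\qquad m=\max\{s,\alpha\}.$$

For the rest of this section let $r\ge3$ and $\gamma\ge\gamma_0$, so that $g>0.278$ and $e^{-\gamma}\le g$. Direct evaluation gives
$$e^{-\gamma}<0.279,\qquad \Phi_1(1+2g)<0.211,\qquad\Phi_2(2\gamma)<0.354,\qquad\Phi_3(3\gamma)<0.39 .$$
Moreover, $\Phi_w(\gamma w)/w$ is nonincreasing in $w$. This follows from Jensen's inequality, since the average of $w+1$ independent copies of $\mathrm{Po}(\gamma)$ is the average of its leave-one-out averages. By (3), $\Delta(t)\le\kappa(t)$ for $t<T$, where
$$
\kappa(t)=\begin{cases}0.13\,w(t)&\text{if }w(t)\ge3,\\ 0.354&\text{if }w(t)=2,\\ 0.211&\text{if }w(t)=1<q(t),\\ g&\text{if }w(t)=q(t)=1.\end{cases}
$$
Also $\Delta(t)\le0.354$ for $\alpha\le t<T$, because $q(t)\le2$ there.

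**Lemma 5.** *If $T\le3\alpha$, then $I\le0$.*

**Proof.** Put $\kappa(t)=0$ for $t\ge T$. It suffices to show
$$\Delta(t)\le\kappa(t)-3\kappa(3t)\qquad(0\le t<T), \tag{4}$$
since the right side integrates to zero. This is clear when $3t\ge T$. Otherwise $t<\alpha$, so $q(t)\ge3$. With $\ell=w(3t)\le w(t)$, inequality (2) and Lemma 4 give
$$\Delta(t)\le o_\ell-g\max\{3,\ell\}.$$

Suppose $q(3t)\ge2$. Then $\kappa(t)\ge\kappa(3t)$. For $\ell=1$, $\ell=2$ and $\ell\ge3$, the quantity $o_\ell+2\kappa(3t)$ is at most $0.790$, $0.812$ and $0.024+0.26\ell$, respectively. Each of these is at most $g\max\{3,\ell\}$. Thus $\Delta(t)\le-2\kappa(3t)$, which implies (4).

Suppose $q(3t)=1$. Since $3t<T$, with positive probability no small facility of $B_{3t}$ opens. Hence $w(t)=q(t)\ge3$ and $\kappa(t)\ge0.39>o_1$. It follows that $\Delta(t)\le o_1-3g\le\kappa(t)-3\kappa(3t)$. ∎

Let $\beta\ge\alpha$ be the distance from $j$ to its $(r-1)$-th nearest large facility, or $\infty$ if there is none. When $\beta<T$, the definition of $T$ has three consequences.

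- The large facilities at distance less than $T$ are exactly those of $K_j$.
- No group of mass at least 1 lies in a ball $B_t$ with $t<T$.
- If $t+\theta<T$, then by (F2) any bin that meets $B_t$ at time $\theta$ belongs to one of the two lowest-numbered members of $K_j$.

We call these two members $u$ and $v$. One of them is $u_0$.

**Lemma 6.** *If $s\ge\beta$, then $I\le0$.*

**Proof.** We first show that $T\le2s+\alpha+\beta$. Suppose not, and consider the time $\theta=s+\alpha+\beta$, for which $\beta+\theta\le s+\theta<T$.

We have $\operatorname{diam}K_j\le\alpha+\beta$. Any set $K_{j'}$ of no larger diameter that contains $u$ or $v$ lies in $B_{\alpha+2\beta}$, and so equals $K_j$. Hence $u$ and $v$ are a pair, with linking time at most $\frac32(\alpha+\beta)\le\theta$.

Up to time $\theta$ their bins lie in $B_{\beta+\theta}$, so they neither become full nor are closed. At time $\theta$ they are therefore linked and active. By (F1) no cluster meets $B_s$, and by (F3) $B_s$ has no pool mass. All the mass of $B_s$ is thus in one group, which is not a double group. So $N_s\le r$ always, contradicting $\omega(s)>0$.

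Now use (2) on $[0,s)$, where $\omega=0$, and $\Delta\le g$ on $[s,T)$. This gives
$$I\le-g(\alpha+\beta+s)+g(T-s)\le0 .\qquad∎$$

**Lemma 7.** *If $s<\beta$ and $3\alpha<T\le\theta_0+m$, then $I\le0$.*

**Proof.** The assumptions force $s>\alpha$ and $T\le2s+\alpha$. Hence $I\le-g\alpha-2gs+0.354(s+\alpha)\le0$. ∎

**Lemma 8.** *If $s<\beta<T$ and $T>\max\{3\alpha,\theta_0+m\}$, then $I\le0$.*

**Proof.** At time $\theta_0$, by (F1), only the current bins of $u$ and $v$ can meet $B_s$. If the bin of $u_0$ were active, (F3) would give $N_s\le k+2=r$ always, which is false. The bin is not resting either, because it lies in $B_{\alpha+\theta_0}$ and $\alpha+\theta_0<T$. So it is closed.

The set that generated its pair contains $u_0$ and has diameter at most $\frac23\theta_0$. This set lies in $B_{\alpha+2\theta_0/3}$ and therefore equals $K_j$. The two closed bins then lie in $B_{\beta+\theta_0}$. We conclude that
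$$\beta-\alpha\le\tfrac23\theta_0,\qquad T-\beta\le\theta_0 .$$

Suppose $\mu(\beta)\le2$. For $t<\beta$, (1) gives $\omega(t)\le\mathbb E(\mathrm{Po}(2)-2)_+=4e^{-2}<2g$. Using (2) on $[0,\beta)$ and $\Delta\le g$ on $[\beta,T)$, we get
$$I\le-g\alpha-2gs+g\theta_0\le0 .$$

Suppose $\mu(\beta)>2$. On $[\beta,T)$, (1) gives $\Delta\le e^{-2}<0.136$. On $[s,m)$, Lemma 4 gives $\omega\le o_1$. Therefore
$$
\begin{aligned}
I&\le-g\alpha-2gm+0.368(m-s)+0.354\cdot\tfrac23\theta_0+0.136\,\theta_0\\
&\le0.094\,\alpha+0.004\,s-0.188\,m\le0 .\qquad∎
\end{aligned}
$$

**Lemma 9.** *If $\beta\ge T>\max\{3\alpha,\theta_0+m\}$, then $I\le0$.*

**Proof.** Exactly $k=r-2$ large facilities are at distance less than $T$. Call $(t,\theta)$ *admissible* if
$$t\ge s,\qquad\theta\ge t+\alpha,\qquad\theta+\max\{t,\alpha\}<T .$$
We claim that for admissible $(t,\theta)$, at time $\theta$ the first bin of $u_0$ is resting and no other container meets $B_t$.

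By (F2), any bin that meets $B_t$ belongs to $u_0$. No bin of $u_0$ is linked yet, since otherwise $B_{\alpha+\theta}$ would contain $r-1$ large facilities. The bins of $u_0$ and the clusters meeting $B_t$ all lie in a ball of radius less than $T$, so at most one of them is full. If the current bin of $u_0$ were active, then by (F3) all the mass of $B_t$ would be in at most two containers. This would give $\omega(t)=0$, although $t\ge s$. So the current bin is resting, and it is the only full one. The claim follows.

Since $(s,\theta_0)$ is admissible, the first bin of $u_0$ is full by time $\theta_0$. It lies in $B_{s+2\alpha}$ and has diameter at most $2\theta_0$. It is therefore released by time $2\theta_0$, so $(s,2\theta_0)$ is not admissible. Thus
$$w(t)\le1\ \text{ for }t\ge s+2\alpha,\qquad T\le2\theta_0+m. \tag{5}$$

Let $s\le t<T/3$ and $t'=\max\{t,\alpha\}$. Then $(t',2t')$ is admissible, and (F4) gives $\omega(t)\le o_{q(t)-1}$. This is at most $o_2$ for $t<\alpha$, and at most $o_1$ otherwise.

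Put $R=\max\{m,T/3\}$. By (5), $R\le\theta_0\le s+2\alpha$. Using (2) on $[0,R)$ and $\Delta\le\kappa$ on $[R,T)$, we obtain
$$I\le-g\alpha-2gR+0.104(m-s)+0.368(R-m)+0.211(T-R)+0.143(s+2\alpha-R).$$
Combining $T\le3R$ with (5) gives $T\le\frac94R+\frac14(2s+2\alpha+m)$. Substituting,
$$I\le0.114\,\alpha+0.145\,s-0.211\,m-0.067\,R\le0,$$
because $\alpha,s\le m\le R$. ∎

Lemmas 5–9 cover all cases, so the expected connection cost of every $j$ is at most $\gamma C_j$. By Lemma 1, the expected opening cost is at most $\gamma\sum_if_iy_i$. Together with the derandomization of Section 3, this proves our main result.

**Theorem 1.** *For $r\ge3$ and every rational $\gamma\ge\gamma_0$, the algorithm deterministically finds a solution of cost at most $\gamma\,C_{LP}$, in time polynomial in the encoding lengths of the instance and of $\gamma$. In particular, the metric FTFL with equal requirements $r\ge3$ has a 1.2785-approximation algorithm.*

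## 5 The performance guarantee for r = 2

Now $k=1$ and there are no pairs. Take $\gamma=1.363$, so $2g=0.726$. We use the values
$$e^{-\gamma}<0.256,\quad e^{-1.726}<0.179,\quad\Phi_2(2\gamma)<0.310,\quad\mathbb E(\mathrm{Po}(1.726)-2)_+<0.39 .$$

**Lemma 10.** *For $r=2$ and $\gamma=1.363$ we have $I\le0$.*

**Proof.** As before, we may assume $s<T$.

First let $\alpha<T$. Then $u_0$ is the only large facility at distance less than $T$, and no full container lies in a ball $B_t$ with $t<T$. If $\theta_0+m<T$, then (F1)–(F3) at time $\theta_0$ put all the mass of $B_s$ in the active bin of $u_0$. This contradicts $\omega(s)>0$, so $T\le\theta_0+m$.

If in addition $s\ge\alpha$, then $T-s\le s+\alpha$ and
$$I\le-g(\alpha+s)+0.256(s+\alpha)\le0 .$$
If instead $s<\alpha$, then $T\le2\alpha+s$. When also $\mu(\alpha)\le1.726$, inequalities (1)–(3) give
$$I\le-0.726\,\alpha+0.39(\alpha-s)+0.256(\alpha+s)\le0 .$$

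In the remaining cases $T\le3\alpha$, and either $\alpha\ge T$ or $\mu(\alpha)>1.726$. Redefine $\kappa(t)$ as $0.310$ if $w(t)=2$, as $0.179$ if $w(t)=1$, and as $0$ for $t\ge T$. Then $\Delta\le\kappa$, by (3) when $q=2$ and by (1) when $q=1$. Both $o_1+2\cdot0.179$ and $o_2+2\cdot0.310$ are at most $2g$. Hence (2) and Lemma 4 give $\Delta(t)\le-2\kappa(3t)$ whenever $3t<T$. Since $\kappa$ is nonincreasing, (4) holds and $I\le0$. ∎

**Theorem 2.** *For the metric FTFL with all requirements equal to 2, a solution of cost at most $1.363\,C_{LP}$ can be found deterministically in polynomial time.*

## 6 Lower bounds

The reductions below follow Guha and Khuller [12] and use a coverage gadget in the style of Feige [11]. Poisson hardness bounds for multiple coverage are due to Barman et al. [2, 3]. The instance for $r\ge3$ is that of Rybicki and Byrka [20], and for it we only weaken the complexity assumption.

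We use the hardness of Label Cover [1, 19]. An instance is a bi-regular bipartite graph with sides $A$ and $A'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ on each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish *yes-instances*, where all edges can be satisfied, from *no-instances*, where at most a fraction $\delta$ can.

Fix an integer $h$. Let $D$ consist of all tuples $(b,a_1,\dots,a_h,\chi)$, where $b\in A'$, each $a_l$ is a neighbor of $b$, and $\chi:\Sigma'\to\{1,\dots,h\}$. An element $(a,\sigma)\in A\times\Sigma$ *covers* such a tuple if $a=a_l$ and $\chi(\pi_{ab}(\sigma))=l$ for some $l$. In a yes-instance, the $|A|$ elements given by a satisfying labeling cover all of $D$.

**Lemma 11.** *For all $\Lambda,\varepsilon>0$ there are $h$ and $\delta$ with the following property. In a no-instance, take any multiset of $\lambda|A|$ elements with $\lambda\le\Lambda$. Let $N$ count those that cover a uniformly random tuple. Then $\mathbb E(\nu-N)_+\ge\Phi_\nu(\lambda)-\varepsilon$ for $\nu=1,2$.*

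**Proof.** Let $\Pi_l$ be the multiset of projections to $b$ of the labels chosen at $a_l$, and let $n=\sum_l|\Pi_l|$. By regularity, $\mathbb E\,n=h\lambda$. For any $Q$, some $|\Pi_l|$ exceeds $Q$ with probability at most $h\Lambda/Q$.

For $l\ne l'$, the probability that $\Pi_l$ and $\Pi_{l'}$ have size at most $Q$ and intersect is at most $Q^2\delta$. To see this, label each $a$ with a random one of its chosen labels. Independently, label each $b$ with the projection of a random chosen label of a random neighbor. The expected fraction of satisfied edges is at least that probability divided by $Q^2$.

If the $\Pi_l$ are pairwise disjoint, then over the choice of $\chi$ the count $N$ is a sum of independent 0/1 variables of mean $1/h$, weighted by multiplicities that total $n$. Replacing each weighted variable by a sum of independent copies does not increase $\mathbb E(\nu-N)_+$, by convexity. The resulting binomial variable is within total variation distance $n/h^2$ of $\mathrm{Po}(n/h)$. Averaging and using the convexity of $\Phi_\nu$, we get
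$$\mathbb E(\nu-N)_+\ge\Phi_\nu(\lambda)-2\big(\Lambda/h+h\Lambda/Q+h^2Q^2\delta\big).$$
Choose $h$, then $Q$, then $\delta$. ∎

Take $D$ as the demand points and the elements of $A\times\Sigma$ as facilities, each of opening cost $\varphi|D|/|A|$. A facility is at distance 1 from the tuples it covers and at distance 3 from the others. Two facilities, or two tuples, are at distance 2. This is a metric. We complete the instance in one of two ways.

- For $r\ge3$, add $r-1$ free facilities at the location of each demand point, and put $\nu=1$.
- For $r=2$, take two copies of every facility, and put $\nu=2$.

A yes-instance has a solution of cost at most $\nu(\varphi+1)|D|$. In a no-instance, a solution that opens $\lambda|A|$ non-free facilities, with $\lambda\le\Lambda$, costs at least
$$\big(\varphi\lambda+\nu+\nu\Phi_\nu(\lambda)-\nu\varepsilon\big)|D| .$$

Let $\gamma^*$ solve $\gamma^*=1+\Phi_\nu(\nu\gamma^*)$, and put $\varphi=-\nu\Phi_\nu'(\nu\gamma^*)>0$. The convex function $\varphi\lambda+\nu+\nu\Phi_\nu(\lambda)$ is then minimized at $\lambda=\nu\gamma^*$, where it equals $\gamma^*\nu(\varphi+1)$. With $\Lambda=\gamma^*\nu(\varphi+1)/\varphi$, solutions with $\lambda>\Lambda$ cost at least this much per demand point in opening costs alone.

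Taking $\varepsilon$ small and a close rational approximation of $\varphi$ makes the gap arbitrarily close to $\gamma^*$. For $\nu=1$ we have $\gamma^*=\gamma_0$. For $\nu=2$, $\gamma^*$ is the root $\gamma_1=1.3273\ldots$ of $\gamma=1+2(1+\gamma)e^{-2\gamma}$. We have shown the following.

**Theorem 3.** *Unless $P=NP$, the metric FTFL with equal requirements has no approximation guarantee below $\gamma_0$ for any fixed $r\ge3$, and none below $\gamma_1>1.327$ for $r=2$.*

## 7 Discussion

Assuming $P\ne NP$, Theorems 1 and 3 determine the approximation threshold for every common requirement $r\ge3$. With Theorem 2 and the known result for the UFLP, they show that the threshold drops strictly from $r=1$ to $r=2$, drops again at $r=3$, and is constant afterwards. Since the analysis treats each demand point separately, the guarantees also hold when demand points carry arbitrary nonnegative weights.

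For $r=2$, a gap between 1.327 and 1.363 remains. In our analysis it comes from the terms $o_1$ and $o_2$, which account for the mass that (R1) leaves in the pool. Our eligibility rule also depends on the common value of $r$, so the results do not cover unequal requirements. We do not know whether $\gamma_0$ can be approached when the requirements differ but are all at least 3.
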